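\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}
\title{A Short Proof of the Limit Theory for Peer Effects Estimators with Group Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kuersteiner, Prucha and Zeng that the quasi-maximum likelihood estimator of the linear peer effects model with random group effects is consistent and asymptotically normal. The log likelihood is linear in one sample average of fixed dimension, and its expectation falls at least quadratically with the distance from the true parameter. We prove this inequality directly, on the whole parameter space. It yields identification, the root-$N$ rate and the nonsingularity of the information matrix. Asymptotic normality then needs only Lyapunov's central limit theorem. We also recover the nonsingularity of the limiting variance and the validity of the standard errors.
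\end{abstract}

\section{Introduction}

Classmates may have similar test scores because they influence each other or because they share a teacher. \citet{manski} showed how hard it is to tell such explanations apart in a linear model. \citet{lee} approached the problem through differences in group size, and \citet{graham} through a comparison of variances within and between groups. \citet{kpz}, henceforth KPZ, use both kinds of information in a quasi-maximum likelihood estimator (QMLE) for a model with random group effects, covariates and several types of groups. Their main result is that the parameters are identified and that the QMLE is consistent and asymptotically normal, whether or not the errors are Gaussian.

The only proof we know of is the original one. It concentrates out the regression coefficients, bounds the row and column sums of $N\times N$ matrices, establishes a uniform law of large numbers, and applies the central limit theorem for linear-quadratic forms of \citet{kp01,kp10}. Nonsingularity of the two matrices in the limiting variance is a separate argument, based on their explicit entries and on two lemmas proved in an online appendix.

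Our proof needs none of these steps. We show that the distance from the true parameter is at most a constant times the violation of the moment conditions. This one estimate serves as the identification argument and as the rank argument. Since the likelihood is linear in a finite-dimensional average, Chebyshev's inequality takes the place of the uniform law. We obtain Theorems 4.1--4.3 and Lemma 4.1 of KPZ, and we keep their numbering. We also obtain the root-$N$ rate at boundary points, and we supply the argument for one case that their identifying assumption admits but their identification lemma does not treat.

Several ingredients are borrowed. The within and between decomposition and the expression for the expected likelihood appear in KPZ. Removing the variance of the group effect by differencing is the idea of \citet{graham}. Linearity in a finite-dimensional statistic underlies the classical theory of exponential families, e.g., \citet{berk}. The passage from quadratic growth to a rate is standard in M-estimation \citep[Theorem 5.52]{vdv} and in optimization \citep{bs}. Close in method are \citet{im}, who apply Lyapunov's theorem to a Gaussian quasi-likelihood for independent clusters. They assume a quadratic bound, as does \citet{yoshida}, and they assume that the limiting matrices are nonsingular. In the present model these properties have to be proved, and our contribution is a short way to prove them. More recently, \citet{zeng} has developed limit theory for a GMM estimator in a related model with fixed effects for assignment pools and no random group effect.

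Section \ref{sec:basic} treats identification without covariates. Section \ref{sec:general} adds covariates and rewrites the likelihood. Section \ref{sec:results} states the theorems, and the appendix proves them.

\section{Peer Effects with Random Group Effects}\label{sec:basic}

Group $r=1,\dots,R$ has a nonstochastic size $m_r\in\{2,\dots,\bar M\}$ and type $D_r\in\{1,\dots,J\}$, where $\bar M$ and $J$ are fixed. We call $(m,j)=(m_r,D_r)$ its \emph{cell} and put $N=\sum_r m_r$. Without covariates, the outcome of member $i$ is
\[
y_{ir}=\frac{\lambda_0}{m_r-1}\sum_{l\ne i}y_{lr}+u_{ir},\qquad u_{ir}=\alpha_r+\epsilon_{ir}.
\]
In vector form, $Y_r=\lambda_0W_mY_r+U_r$, where $W_m=(\iota_m\iota_m'-I_m)/(m-1)$ and $\iota_m$ is a vector of ones. The parameter is $\theta=(\lambda,\sigma_\alpha^2,\sigma_1^2,\dots,\sigma_J^2)'$, and a subscript $0$ marks true values.

\begin{assumption}\label{a1}
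The $\epsilon_{ir}$ are independent, with mean zero and with variance $\sigma_{0j}^2$ in groups of type $j$. For some $\eta\in(0,4]$, $\sup_{i,r}E|\epsilon_{ir}|^{4+\eta}<\infty$.\footnote{KPZ do not write the supremum, but they use the bound uniformly, for instance in proving their Lemma B.4. Taking $\eta\le4$ loses no generality.}
\end{assumption}

\begin{assumption}\label{a2}
The $\alpha_r$ are i.i.d.\ and independent of the $\epsilon_{ir}$, with mean zero, variance $\sigma_{\alpha0}^2\ge0$ and $E|\alpha_r|^{4+\eta}<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
The true value $\theta_0$ lies in the compact set $\Theta=\Lambda\times[0,\bar v_\alpha]\times[\underline v,\bar v]^J$, where $\Lambda\subset(-1,1)$ and $\underline v>0$.
\end{assumption}

Fix a compact set $\Theta_+$ that contains $\Theta$ in its interior and on which $|\lambda|<1$, $\sigma_j^2>0$ and $\sigma_j^2+m\sigma_\alpha^2>0$ for all cells. Working on $\Theta_+$ lets us differentiate at $\theta_0$ even when it is a boundary point of $\Theta$.

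Let $J_m^*=\iota_m\iota_m'/m$ and $I_m^*=I_m-J_m^*$. These are complementary orthogonal projections of ranks $1$ and $m-1$, and $W_m=J_m^*-I_m^*/(m-1)$. The error variance that $\theta$ assigns to a group in cell $(m,j)$ is
\[
\Omega_r(\theta)=\sigma_j^2I_m^*+(\sigma_j^2+m\sigma_\alpha^2)J_m^*.
\]
The residual $(I_m-\lambda W_m)Y_r$ equals $A_mU_r$, where
\begin{gather*}
A_m=(I_m-\lambda W_m)(I_m-\lambda_0W_m)^{-1}=a_mI_m^*+bJ_m^*,\\
a_m=\frac{m-1+\lambda}{m-1+\lambda_0}>0,\qquad b=\frac{1-\lambda}{1-\lambda_0}>0.
\end{gather*}
Its actual variance $A_m^2\Omega_r(\theta_0)$ therefore equals $\Omega_r(\theta)+\Delta^w_{m,j}I_m^*+\Delta^b_{m,j}J_m^*$, with
\begin{equation}\label{eq:Delta}
\Delta^w_{m,j}=a_m^2\sigma_{0j}^2-\sigma_j^2,\qquad
\Delta^b_{m,j}=b^2(\sigma_{0j}^2+m\sigma_{\alpha0}^2)-(\sigma_j^2+m\sigma_\alpha^2).
\end{equation}
The within and between moment conditions of KPZ say that these two numbers vanish. The next lemma bounds the parameter error by their size.

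\begin{lem}\label{lem:id}
Let Assumption \ref{a3} hold, and let $\mathcal C$ be a set of cells in which every type occurs. Suppose $\mathcal C$ contains cells $(m,j)$ and $(m',j')$ such that either

(a) $m\ne m'$ and $\sigma_{0j}^2=\sigma_{0j'}^2$, or

(b) $m=m'$ and $\sigma_{0j}^2\ne\sigma_{0j'}^2$.

\noindent Let $\rho(\theta)$ be the maximum of $|\Delta^w|+|\Delta^b|$ over the cells in $\mathcal C$. Then there is a constant $C$ such that $\|\theta-\theta_0\|\le C\rho(\theta)$ for all $\theta\in\Theta_+$.
\end{lem}

The proof is in Appendix \ref{app:id}. Case (a) permits $j\ne j'$, as does Assumption 6(a) of KPZ. Their Lemma 2.1(i) takes $j=j'$ and finds $\lambda_0$ from the within conditions alone. If $j\ne j'$, the candidate values $\sigma_j^2$ and $\sigma_{j'}^2$ vary separately and those conditions need not suffice. We use the between conditions as well, which lets one computation cover all cases.

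\section{General Model}\label{sec:general}

With an $m_r\times k$ matrix $Z_r$ of covariates, the model becomes
\[
Y_r=\lambda_0W_{m_r}Y_r+Z_r\beta_0+U_r.
\]
The columns of $Z_r$ may hold a constant, individual characteristics, their peer averages and group characteristics. Put $\delta=(\theta',\beta')'$. For a group in cell $(m,j)$ the residual is
\begin{equation}\label{eq:resid}
U_r(\delta)=(I_m-\lambda W_m)Y_r-Z_r\beta=A_mU_r+e_r,\qquad e_r=A_mZ_r\beta_0-Z_r\beta,
\end{equation}
and the Gaussian log likelihood is
\[
\ell_r(\delta)=-\frac m2\ln(2\pi)+\frac12\ln\left|(I_m-\lambda W_m)^2\Omega_r(\theta)^{-1}\right|-\frac12U_r(\delta)'\Omega_r(\theta)^{-1}U_r(\delta).
\]
The QMLE $\hat\delta_N$ is any measurable maximizer of $\ln L_N(\delta)=\sum_r\ell_r(\delta)$ over $\Theta\times\mathbb R^k$. The maximum is attained when $\sum_rZ_r'Z_r$ is nonsingular, since then $\ln L_N\to-\infty$ as $\|\beta\|\to\infty$, uniformly on $\Theta$.

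The quadratic form in $\ell_r$ equals
\[
\frac{\|I_m^*\{a_mU_r+Z_r(a_m\beta_0-\beta)\}\|^2}{\sigma_j^2}
+\frac{\|J_m^*\{bU_r+Z_r(b\beta_0-\beta)\}\|^2}{\sigma_j^2+m\sigma_\alpha^2}.
\]
Expanding the squares shows that $\ell_r(\delta)$ is a linear combination of the entries of
\begin{equation}\label{eq:T}
1,\qquad Z_r'PZ_r,\qquad Z_r'PU_r,\qquad U_r'PU_r,\qquad P\in\{I_m^*,J_m^*\},
\end{equation}
with coefficients that depend on $r$ only through its cell. Let $T_r$ be a vector with one block for each cell. The block for the cell of group $r$ lists \eqref{eq:T}, and the other blocks are zero. Then
\begin{equation}\label{eq:linear}
\ell_r(\delta)=\phi(\delta)'T_r,\qquad \frac1N\ln L_N(\delta)=\phi(\delta)'\bar T_N,\qquad \bar T_N=\frac1N\sum_rT_r.
\end{equation}
The function $\phi$ is nonstochastic and does not depend on $N$. It is smooth in $\delta\in\Theta_+\times\mathbb R^k$, jointly with the suppressed argument $\delta_0$, and it is a polynomial of degree at most two in $\beta$.

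\section{Theoretical Results}\label{sec:results}

Let $\mathcal I_{m,j}$ be the set of groups in cell $(m,j)$ and let $R_{m,j}$ be their number. Limits are taken as $N\to\infty$.

\begin{assumption}\label{a4}
Each share $R_{m,j}/R$ has a limit $\omega^*_{m,j}$, and every type occurs in the set $\mathcal C=\{(m,j):\omega^*_{m,j}>0\}$.
\end{assumption}

\begin{assumption}\label{a5}
The $Z_r$ are nonstochastic and uniformly bounded. For each cell, the averages
\begin{equation}\label{eq:design}
\frac1N\sum_{r\in\mathcal I_{m,j}}Z_r'I_m^*Z_r,\qquad
\frac1N\sum_{r\in\mathcal I_{m,j}}Z_r'J_m^*Z_r,\qquad
\frac1N\sum_{r\in\mathcal I_{m,j}}Z_r'\iota_m
\end{equation}
converge. For large $N$, the smallest eigenvalue of $N^{-1}\sum_rZ_r'Z_r$ is at least some $\xi>0$.
\end{assumption}

\begin{assumption}\label{a6}
The set $\mathcal C$ contains two cells that satisfy (a) or (b) of Lemma \ref{lem:id}.
\end{assumption}

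These conditions follow from Assumptions 4--6 of KPZ, who require the eigenvalue bound within a single cell. Let $s_N$ collect the ratios $R_{m,j}/N$ and the averages \eqref{eq:design} for all cells. Since $N/R\to\sum_{m,j}m\omega^*_{m,j}>0$, the vector $s_N$ has a limit $s_0$.

\begin{thm}\label{thm:cons}
Let Assumptions \ref{a1}--\ref{a6} hold.

(a) The limit $\bar L(\delta)=\lim N^{-1}E\ln L_N(\delta)$ exists, and $\delta_0$ is its only maximizer on $\Theta\times\mathbb R^k$.

(b) $\hat\delta_N-\delta_0=O_p(N^{-1/2})$. In particular, the QMLE is consistent.
\end{thm}

The proof is in Appendix \ref{app:cons}. Its main step deduces from Lemma \ref{lem:id} that, for some $c>0$ and all large $N$,
\begin{equation}\label{eq:key}
K_N(\delta):=\frac1NE\left[\ln L_N(\delta_0)-\ln L_N(\delta)\right]\ge c\|\delta-\delta_0\|^2
\quad\text{for all }\delta\in\Theta_+\times\mathbb R^k.
\end{equation}

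For the distribution theory KPZ index the third and fourth moments of $\epsilon_{ir}$ by type, and we do so in all remaining results of this section. Thus $E\epsilon_{ir}^l=\mu_j^{(l)}$ when $D_r=j$, and $E\alpha_r^l=\mu_\alpha^{(l)}$, for $l=3,4$. Let $\mu_0$ collect these moments, and define
\[
\Gamma_N=-\frac1NE\left[\frac{\partial^2\ln L_N(\delta_0)}{\partial\delta\,\partial\delta'}\right],\qquad
\Upsilon_N=\frac1NE\left[\frac{\partial\ln L_N(\delta_0)}{\partial\delta}\frac{\partial\ln L_N(\delta_0)}{\partial\delta'}\right].
\]

\begin{lem}\label{lem:pd}
Let Assumptions \ref{a1}--\ref{a6} hold. Then $\Gamma_N=\Gamma(\delta_0,s_N)$ and $\Upsilon_N=\Upsilon(\delta_0,\mu_0,s_N)$ for fixed continuous functions $\Gamma$ and $\Upsilon$, so these matrices have limits $\Gamma_0$ and $\Upsilon_0$. The matrix $\Gamma_0$ is positive definite. So is $\Upsilon_0$ if
\begin{equation}\label{eq:mom}
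\mu_j^{(4)}-\sigma_{0j}^4>(\mu_j^{(3)})^2/\sigma_{0j}^2\qquad\text{for }j=1,\dots,J.
\end{equation}
\end{lem}

\begin{thm}\label{thm:an}
Let Assumptions \ref{a1}--\ref{a6} hold, with $\theta_0$ interior to $\Theta$. Then
\[
\sqrt N(\hat\delta_N-\delta_0)\xrightarrow{d}\mathcal N(0,\Gamma_0^{-1}\Upsilon_0\Gamma_0^{-1}),
\]
and the limiting variance is nonsingular under \eqref{eq:mom}.
\end{thm}

The proofs are in Appendices \ref{app:pd} and \ref{app:an}.

Standard errors require an estimator of $\mu_0$, and we use that of KPZ. Write $\bar u_r=\iota_m'U_r/m$ and $\ddot u_{ir}=u_{ir}-\bar u_r$, and let $\kappa_j=\mu_j^{(4)}-3\sigma_{0j}^4$ and $\kappa_\alpha=\mu_\alpha^{(4)}-3\sigma_{\alpha0}^4$. Cumulants of independent variables add, so in cell $(m,j)$
\begin{gather*}
E\ddot u_{ir}^3=\frac{(m-1)(m-2)}{m^2}\mu_j^{(3)},\qquad
E\ddot u_{ir}^2\bar u_r=\frac{m-1}{m^2}\mu_j^{(3)},\qquad
E\bar u_r^3=\mu_\alpha^{(3)}+\frac{\mu_j^{(3)}}{m^2},\\
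E\ddot u_{ir}^4=\frac{(m-1)^4+m-1}{m^4}\kappa_j+\frac{3(m-1)^2}{m^2}\sigma_{0j}^4,\qquad
E\bar u_r^4=\kappa_\alpha+\frac{\kappa_j}{m^3}+3\Bigl(\sigma_{\alpha0}^2+\frac{\sigma_{0j}^2}{m}\Bigr)^2.
\end{gather*}
Discard the first equation if $m=2$ and the second if $m\ge3$. Replace expectations by averages over the members of group $r$, and solve the resulting triangular linear system for $\mu_j^{(3)},\mu_\alpha^{(3)},\mu_j^{(4)},\mu_\alpha^{(4)}$. Each solution is a polynomial $F_{m,j}(U_r,\theta_0)$, of degree at most four in $U_r$, whose mean is the moment in question. The corresponding entry of $\hat\mu_N$ is the average of $F_{m_r,D_r}(U_r(\hat\delta_N),\hat\theta_N)$. It is taken over the groups of type $j$ for $\mu_j^{(l)}$ and over all groups for $\mu_\alpha^{(l)}$. Set $\hat\Gamma_N=\Gamma(\hat\delta_N,s_N)$ and $\hat\Upsilon_N=\Upsilon(\hat\delta_N,\hat\mu_N,s_N)$.

\begin{thm}\label{thm:inf}
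Under the conditions of Theorem \ref{thm:an} and \eqref{eq:mom},
\[
\sqrt N\bigl(\hat\Gamma_N^{-1}\hat\Upsilon_N\hat\Gamma_N^{-1}\bigr)^{-1/2}(\hat\delta_N-\delta_0)\xrightarrow{d}\mathcal N(0,I).
\]
\end{thm}

The proof is in Appendix \ref{app:inf}. KPZ do not repeat the interior point condition in this theorem, but their proof uses it through Theorem \ref{thm:an}. It cannot be omitted: if $\sigma_{\alpha0}^2=0$, the error in estimating this parameter is never negative.

\section{Conclusion}

The limit theory of the QMLE follows from the linear representation \eqref{eq:linear} and the inequality \eqref{eq:key}. Variation in group size or error variance enters at one place only, the comparison of two cells in Lemma \ref{lem:id}. Like the theorem it proves, the argument is confined to bounded group sizes and finitely many types, which keep the dimension of $\bar T_N$ fixed.

\begin{thebibliography}{99}

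\bibitem[Alon(1999)]{alon}
Alon, N., 1999. Combinatorial Nullstellensatz. Combinatorics, Probability and Computing 8, 7--29.

\bibitem[Berk(1972)]{berk}
Berk, R.H., 1972. Consistency and asymptotic normality of MLE's for exponential models. Annals of Mathematical Statistics 43, 193--204.

\bibitem[Bonnans and Shapiro(2000)]{bs}
Bonnans, J.F., Shapiro, A., 2000. Perturbation Analysis of Optimization Problems. Springer.

\bibitem[Graham(2008)]{graham}
Graham, B.S., 2008. Identifying social interactions through conditional variance restrictions. Econometrica 76, 643--660.

\bibitem[Imamura and Masuda(2024)]{im}
Imamura, T., Masuda, H., 2024. Gaussian quasi-likelihood analysis for non-Gaussian linear mixed-effects model with system noise. arXiv:2412.00796.

\bibitem[Kelejian and Prucha(2001)]{kp01}
Kelejian, H.H., Prucha, I.R., 2001. On the asymptotic distribution of the Moran I test statistic with applications. Journal of Econometrics 104, 219--257.

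\bibitem[Kelejian and Prucha(2010)]{kp10}
Kelejian, H.H., Prucha, I.R., 2010. Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. Journal of Econometrics 157, 53--67.

\bibitem[Kuersteiner, Prucha and Zeng(2023)]{kpz}
Kuersteiner, G.M., Prucha, I.R., Zeng, Y., 2023. Efficient peer effects estimators with group effects. Journal of Econometrics 235, 2155--2194. Numbering refers to arXiv:2105.04330, version of April 2022.

\bibitem[Lee(2007)]{lee}
Lee, L.F., 2007. Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. Journal of Econometrics 140, 333--374.

\bibitem[Manski(1993)]{manski}
Manski, C.F., 1993. Identification of endogenous social effects: The reflection problem. Review of Economic Studies 60, 531--542.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

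\bibitem[von Bahr and Esseen(1965)]{vbe}
von Bahr, B., Esseen, C.G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics 36, 299--303.

\bibitem[Yoshida(2011)]{yoshida}
Yoshida, N., 2011. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. Annals of the Institute of Statistical Mathematics 63, 431--479.

\bibitem[Zeng(2026)]{zeng}
Zeng, Y., 2026. Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\part*{Appendix}

\section{Preliminaries}

The letter $C$ denotes finite constants that do not depend on $N$, $r$ or the candidate parameter. We write $A\succeq B$ if $A-B$ is positive semidefinite. We use three textbook facts.

\begin{enumerate}
\item \emph{Lyapunov's theorem.} For each $N$, let $X_{Nr}$ be independent random vectors with mean zero. If $\sum_r\var X_{Nr}\to\Sigma_0$, possibly singular, and $\sum_rE\|X_{Nr}\|^{2+\nu}\to0$ for some $\nu>0$, then $\sum_rX_{Nr}\xrightarrow{d}\mathcal N(0,\Sigma_0)$ \citep[see][Proposition 2.27]{vdv}.
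\item \emph{The information equality.} In a family of nonsingular normal distributions with smoothly parametrized mean and variance, the variance of the score is minus the expected Hessian of the log density.
\item \emph{The weak law of large numbers.} An average of $n$ independent mean zero variables tends to zero in probability as $n\to\infty$ if their absolute moments of some order in $(1,2]$ are uniformly bounded \citep[see][]{vbe}. This is needed only for Theorem \ref{thm:inf}.
\end{enumerate}

\begin{lem}\label{lem:T}
Let Assumptions \ref{a1}--\ref{a5} hold.

(a) $E\bar T_N=\tau(\theta_0,s_N)$ for a fixed polynomial map $\tau$, and $\bar T_N-E\bar T_N=O_p(N^{-1/2})$.

(b) With third and fourth moments indexed by type, $N\var\bar T_N=\Sigma(\theta_0,\mu_0,s_N)$ for a fixed polynomial map $\Sigma$, and $\sqrt N(\bar T_N-E\bar T_N)\xrightarrow{d}\mathcal N(0,\Sigma(\theta_0,\mu_0,s_0))$.
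\end{lem}

\begin{proof}
The $T_r$ are independent, and $E\|T_r\|^{2+\eta/2}\le C$ because $\|T_r\|\le C(1+\|U_r\|^2)$. Part (a) follows from $E[Z_r'PU_r]=0$, $E[U_r'PU_r]=\tr(P\Omega_r(\theta_0))$ and Chebyshev's inequality.

For (b), the moments of $U_r$ up to order four are polynomials in $(\theta_0,\mu_0)$ determined by the cell, and they are unchanged when the members are permuted. For $P,Q\in\{I_m^*,J_m^*\}$, the covariances among the random terms of \eqref{eq:T} are
\[
\cov(U_r'PU_r,U_r'QU_r),\qquad Z_r'P\Omega_r(\theta_0)QZ_r,\qquad Z_r'P\,E[U_r(U_r'QU_r)].
\]
These are multiples of $1$, $Z_r'PZ_r$ and $Z_r'\iota_m$, respectively, with such polynomials as factors. Indeed, $P\Omega_r(\theta_0)Q$ is a multiple of $P$, the vector $E[U_r(U_r'QU_r)]$ has equal entries by symmetry, and $P\iota_m\in\{0,\iota_m\}$. Summing over $r$ gives the form of the variance. Since $s_N\to s_0$, Lyapunov's theorem applies to $N^{-1/2}(T_r-ET_r)$ with $\nu=\eta/2$.
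\end{proof}

We write $\tau_0=\tau(\theta_0,s_0)$ for the limit of $E\bar T_N$.

\section{Proof of Lemma \ref{lem:id}}\label{app:id}

Put $x_m=1/(m-1+\lambda_0)$ and $g_m(\lambda)=x_m(a_m+b)>0$. Then
\[
a_m=1+(\lambda-\lambda_0)x_m,\qquad a_m-b=mx_m\frac{\lambda-\lambda_0}{1-\lambda_0}.
\]
Hence \eqref{eq:Delta} gives, in every cell,
\begin{equation}\label{eq:diff}
\frac{\Delta^w_{m,j}-\Delta^b_{m,j}}{m}=\sigma_\alpha^2-b^2\sigma_{\alpha0}^2+\frac{\lambda-\lambda_0}{1-\lambda_0}\,\sigma_{0j}^2\,g_m(\lambda).
\end{equation}
Subtracting the equations for the two given cells, we obtain
\[
|\lambda-\lambda_0|\,|d(\lambda)|\le C\rho(\theta),\qquad d(\lambda)=\sigma_{0j}^2g_m(\lambda)-\sigma_{0j'}^2g_{m'}(\lambda).
\]
The function $d$ has no zero in $(-1,1)$. In case (b) it equals $(\sigma_{0j}^2-\sigma_{0j'}^2)g_m(\lambda)$. In case (a), since $g_m(\lambda)=(1+b)x_m+(\lambda-\lambda_0)x_m^2$,
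\[
d(\lambda)=\sigma_{0j}^2(x_m-x_{m'})(a_m+a_{m'}+b-1).
\]
Here $x_m\ne x_{m'}$. The last factor is positive because $a_m$, $a_{m'}$ and $b$ are positive, with $a_m\ge1$ if $\lambda\ge\lambda_0$ and $b>1$ otherwise.

By compactness, $|d|$ is bounded away from zero on $\Theta_+$, so $|\lambda-\lambda_0|\le C\rho(\theta)$. Consequently $|b^2-1|$ and every $|a_m^2-1|$ are at most $C\rho(\theta)$. Now \eqref{eq:diff} gives $|\sigma_\alpha^2-\sigma_{\alpha0}^2|\le C\rho(\theta)$. For each type $j$, the first equation of \eqref{eq:Delta}, in a cell of $\mathcal C$ of that type, gives $|\sigma_j^2-\sigma_{0j}^2|\le C\rho(\theta)$. \qed

\section{Proofs of Theorems \ref{thm:cons}--\ref{thm:inf} and Lemma \ref{lem:pd}}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}

We first prove \eqref{eq:key}. Let $G_r=\Omega_r(\theta)^{-1}A_m^2\Omega_r(\theta_0)$. By \eqref{eq:resid},
\[
2E[\ell_r(\delta_0)-\ell_r(\delta)]=\tr G_r-m-\ln|G_r|+e_r'\Omega_r(\theta)^{-1}e_r.
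\]
The eigenvalues of $G_r$ are
\[
p_{m,j}=1+\frac{\Delta^w_{m,j}}{\sigma_j^2}\quad(m-1\text{ times}),\qquad
q_{m,j}=1+\frac{\Delta^b_{m,j}}{\sigma_j^2+m\sigma_\alpha^2},
\]
and they are positive and bounded on $\Theta_+$. With $f(x)=x-1-\ln x$, it follows that
\begin{equation}\label{eq:KL}
2K_N(\delta)=\sum_{m,j}\frac{R_{m,j}}N\bigl[(m-1)f(p_{m,j})+f(q_{m,j})\bigr]+\frac1N\sum_re_r'\Omega_r(\theta)^{-1}e_r.
\end{equation}
The inequality $\ln x\le2(\sqrt x-1)$ gives $f(x)\ge(\sqrt x-1)^2=(x-1)^2/(\sqrt x+1)^2$. In particular, all terms of \eqref{eq:KL} are nonnegative. The ratios $R_{m,j}/N$ have positive limits on $\mathcal C$, and the eigenvalues of $\Omega_r(\theta)$ are bounded. Thus, for large $N$,
\[
\rho(\theta)^2+\frac1N\sum_r\|e_r\|^2\le CK_N(\delta).
\]
Lemma \ref{lem:id} now yields $\|\theta-\theta_0\|^2\le CK_N(\delta)$. Moreover $Z_r(\beta-\beta_0)=(A_m-I_m)Z_r\beta_0-e_r$ and $\|A_m-I_m\|\le C|\lambda-\lambda_0|$, so
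\[
\xi\|\beta-\beta_0\|^2\le\frac1N\sum_r\|Z_r(\beta-\beta_0)\|^2\le C(\lambda-\lambda_0)^2+\frac2N\sum_r\|e_r\|^2\le CK_N(\delta).
\]
This proves \eqref{eq:key}.

(a) By \eqref{eq:linear} and Lemma \ref{lem:T}(a), $\bar L(\delta)=\phi(\delta)'\tau_0$. Letting $N\to\infty$ in \eqref{eq:key} gives
\begin{equation}\label{eq:keylim}
\bar L(\delta_0)-\bar L(\delta)\ge c\|\delta-\delta_0\|^2\qquad\text{on }\Theta_+\times\mathbb R^k.
\end{equation}

(b) Since $\phi$ is smooth, $\Theta$ is compact and $\phi$ is at most quadratic in $\beta$, we have $\|\phi(\delta_0+h)-\phi(\delta_0)\|\le C\|h\|(1+\|h\|)$ whenever $\delta_0+h\in\Theta\times\mathbb R^k$. Take $h=\hat\delta_N-\delta_0$. The definition of the QMLE gives $[\phi(\hat\delta_N)-\phi(\delta_0)]'\bar T_N\ge0$, while $K_N(\delta)=-[\phi(\delta)-\phi(\delta_0)]'E\bar T_N$. Hence
\[
c\|h\|^2\le K_N(\hat\delta_N)\le[\phi(\hat\delta_N)-\phi(\delta_0)]'(\bar T_N-E\bar T_N)\le C\|h\|(1+\|h\|)\,\|\bar T_N-E\bar T_N\|.
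\]
By Lemma \ref{lem:T}(a), $\|h\|/(1+\|h\|)=O_p(N^{-1/2})$, and therefore $h=O_p(N^{-1/2})$. \qed

\subsection{Proof of Lemma \ref{lem:pd}}\label{app:pd}

Put $\Phi=\partial\phi(\delta_0)/\partial\delta'$ and $H(\delta,T)=-\partial^2[\phi(\delta)'T]/\partial\delta\,\partial\delta'$. The score of group $r$ at $\delta_0$ is $\Phi'T_r$. By \eqref{eq:KL}, $K_N$ has a minimum at $\delta_0$, which is interior to $\Theta_+\times\mathbb R^k$. Its gradient vanishes there, that is,
\begin{equation}\label{eq:zero}
\Phi'E\bar T_N=0.
\end{equation}
Thus $\Gamma_N=H(\delta_0,\tau(\theta_0,s_N))$ and $\Upsilon_N=\Phi'\Sigma(\theta_0,\mu_0,s_N)\Phi$ by Lemma \ref{lem:T}, which proves the first claim. The limit $\Gamma_0=H(\delta_0,\tau_0)$ is the Hessian of $-\bar L$ at $\delta_0$. So \eqref{eq:keylim} gives $\Gamma_0\succeq2cI$.

Now assume \eqref{eq:mom}. Then each $\epsilon_{ir}$ has at least three support points. Otherwise $\epsilon_{ir}^2=\sigma_{0j}^2+t\epsilon_{ir}$ almost surely for some $t$, and both sides of \eqref{eq:mom} equal $t^2\sigma_{0j}^2$. By independence, the support of $U_r=\alpha_r\iota_m+(\epsilon_{1r},\dots,\epsilon_{mr})'$ contains a product of $m$ three-point sets. A polynomial of degree at most two that vanishes on such a product is zero, as one sees by treating one variable at a time \citep[cf.][Lemma 2.1]{alon}. Hence the vector $\zeta_r$ of monomials $u_{ir}$ and $u_{ir}u_{lr}$, $i\le l$, has a positive definite variance.

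Let a subscript $G$ refer to Gaussian errors with the same variances. Both $\var\zeta_r$ and $\var_G\zeta_r$ depend only on the cell. As there are finitely many cells, $\var\zeta_r\succeq c_1\var_G\zeta_r$ for some $c_1>0$ and all $r$. The score is a nonstochastic affine function of $\zeta_r$, so
\[
\var(\Phi'T_r)\succeq c_1\var_G(\Phi'T_r)=c_1H(\delta_0,E_GT_r)=c_1H(\delta_0,ET_r).
\]
The first equality is the information equality. The second holds because $ET_r$ involves only the first two moments of $U_r$. Summing over $r$, dividing by $N$ and taking limits gives $\Upsilon_0\succeq c_1\Gamma_0$. \qed

\subsection{Proof of Theorem \ref{thm:an}}\label{app:an}

Let $h=\hat\delta_N-\delta_0$. With probability tending to one, $\hat\delta_N$ lies in an open ball around $\delta_0$ contained in $\Theta\times\mathbb R^k$. The first order condition then reads
\[
H_Nh=\Phi'\bar T_N,\qquad H_N=\int_0^1H(\delta_0+th,\bar T_N)\,dt.
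\]
Since $H$ is continuous and $(h,\bar T_N)\xrightarrow{p}(0,\tau_0)$, we have $H_N\xrightarrow{p}\Gamma_0$, which is nonsingular. By \eqref{eq:zero} and Lemma \ref{lem:T}(b),
\[
\sqrt N\,\Phi'\bar T_N=\Phi'\sqrt N(\bar T_N-E\bar T_N)\xrightarrow{d}\mathcal N(0,\Upsilon_0).
\]
Slutsky's theorem gives the limit distribution, and Lemma \ref{lem:pd} gives its nonsingularity under \eqref{eq:mom}. \qed

\subsection{Proof of Theorem \ref{thm:inf}}\label{app:inf}

By Lemma \ref{lem:pd}, Theorem \ref{thm:an} and Slutsky's theorem, it suffices to show that $\hat\mu_N\xrightarrow{p}\mu_0$. Fix one entry. It is an average over a number of groups that tends to infinity by Assumption \ref{a4}. The variables $F_{m_r,D_r}(U_r,\theta_0)$ are independent, have the required mean, and have bounded absolute moments of order $1+\eta/4$. Their average is therefore consistent by the weak law.

Let $h=\hat\delta_N-\delta_0$. When $\|h\|\le1$, \eqref{eq:resid} gives $\|U_r(\hat\delta_N)-U_r\|\le C\|h\|(1+\|U_r\|)$. Since each $F_{m,j}$ is a polynomial of degree at most four in its first argument,
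\[
|F_{m,j}(U_r(\hat\delta_N),\hat\theta_N)-F_{m,j}(U_r,\theta_0)|\le C\|h\|(1+\|U_r\|^4).
\]
The average of the right side is $o_p(1)$, because $h\xrightarrow{p}0$ and $E\|U_r\|^4\le C$. \qed

\end{document}
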